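# How Memorization Finds the Data Spike

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies gradient flow for two-layer networks in the mean-field scaling, on spiked data whose labels have no low-order correlation with the spikes. We prove that fitting the training sample still moves the weights along the spikes, according to a power law $t^\theta$. The exponent is a ratio of Gaussian moments of the activation. It is about $2.29$ for Softplus, exactly $2/7$ for GELU, and negative for Tanh. We obtain the weight covariance on the spikes in closed form and derive two consequences. First, there is a sharp spike size above which the spikes take over the change in the representation before the training loss has moved, even for random labels. Second, after the outer layer is refitted, the network learns functions of the spikes from $D^{1+1/\theta+\epsilon}$ samples, where $D$ is the ratio of the total bulk variance to the spike variance. This exponent does not depend on the information or generative exponent of the target. It can be brought arbitrarily close to one by rescaling the activation.

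## 1 Introduction

Feature learning in two-layer networks is often described through the low-rank structure of the gradient. For spiked inputs, Sonthalia, Murray and Montúfar [1] showed that this structure has two parts: a *residue spike*, which follows the labels, and a *data spike*, which follows the leading principal direction of the inputs. They observed that the second can overtake the first during training with no visible effect on the loss. They also suggested that it lets a network adapt to the input distribution. Both points were left open. Their bounds concern the gradient at a given weight matrix, and much of the related theory stops after one or two steps [2, 3, 4, 7].

We consider two questions: *1) what does training do to the data spike when the labels do not point to it?* and *2) does the network gain anything from it?*

Our main finding is that **memorization amplifies or erases the data spike by a power law, with an exponent set by the activation**. As a neuron starts to fit individual samples through the bulk, its preactivations become correlated with their labels. This feeds back into the gradient along the spike through $y^2$, so it acts even when $y$ is pure noise. The contributions are as follows.

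- **An exact growth law.** We solve the dynamics along the spikes for the fully coupled network under the squared loss (Theorem 3.1). The solution covers a number of relaxation times of the spike directions that is polynomial in the sample size. The bulk may be anisotropic and ill-conditioned.
- **A sharp phase transition.** For spikes of size $n^\nu$ the critical exponent is $\nu_c=1/(2+2\theta)$ (Corollary 3.2). For Softplus this lies well below the value $1/4$ at which the spike first matters in the initial update.
- **Dependence on the activation.** Softplus and GELU amplify the spike, while Tanh and Sigmoid erase it (Proposition 3.3).
- **Learning beyond the information and generative exponents.** A spike of variance $d^\omega$, for any fixed $\omega\in(0,1)$, lets a suitably scaled Softplus network learn arbitrarily high-order parities and even Hermite polynomials of the spike coordinates from $o(d)$ samples (Section 4).

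### 1.1 Related work

**Low-rank updates.** One large gradient step adds a rank-one spike for isotropic data [3], and two steps can add several [7]. Spiked inputs with an ill-conditioned bulk are treated in [1] for the gradient and in [2] for the features after one step. Longer trajectories on spiked data have been analyzed for linear networks [8]. *The effect studied here vanishes both for linear activations and at the first step.*

**Learning with spiked inputs.** Suppose $n\asymp d$ and the spike has variance $d^\omega$. Ba et al. [4] showed that one gradient step followed by ridge regression learns a target of information exponent $k^*$ [21] when $\omega>1-1/k^*$. The guarantees of Mousavi-Hosseini et al. [5] for normalized flows need at least $d$ samples. They lose their dependence on $k^*$ only as $\omega\to1$. Mean-field Langevin dynamics adapts to the effective dimension, but may take exponential time [9]. Explicit PCA pretraining is analyzed in [10]. For isotropic data, reusing samples overcomes the information exponent when the generative exponent [13] is at most two [11, 12, 14, 15]. *We show that with a spike, reuse overcomes the generative exponent as well.*

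**Random labels.** Maennel et al. [6] proved by symmetry that training on random labels aligns the weight covariance with the data covariance. They asked for the function that maps the eigenvalues of one to those of the other. *Theorem 3.1 computes this function on the spikes during the early phase of training.*

**Techniques.** Equations with memory are familiar from dynamical mean-field theory [16], where covariance and time are usually bounded. Here a direct Grönwall estimate would lose a factor $\exp(n^{2\nu}t)$, and we replace it by an energy estimate with the exact growth rate. We also use leave-one-out trajectories as in [17], second-order Poincaré inequalities [18, 19], a readout with fresh biases as in [20], and variance-matched Hermite polynomials as in [2].

## 2 Setup and Assumptions

We have $n$ i.i.d. samples $(x_i,y_i)$ in dimension $d$ and $m$ hidden neurons. Limits are taken as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{av}_j=\frac1m\sum_{j=1}^m$, and $\xi$ for a standard normal variable.

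**Assumption 1 (Inputs).** Fix $p\ge1$ and $\nu\in(0,1/2)$, and let $\zeta=n^\nu$. The inputs are
$$x=x_B+Q\Lambda^{1/2}z,\qquad x_B=\hat\Sigma^{1/2}\eta,$$
with independent $z\sim N(0,I_p)$ and $\eta\sim N(0,I_d)$. The matrix $Q\in\mathbb R^{d\times p}$ has orthonormal columns, and $\Lambda$ is diagonal with entries $\Theta(\zeta^2)$. The bulk satisfies $\hat\Sigma Q=0$, $\operatorname{tr}\hat\Sigma=n$ and $\|\hat\Sigma\|_2=O(1)$.

The condition $\operatorname{tr}\hat\Sigma=n$ only fixes the units of the inputs, the weights and time. In arbitrary units we require $n=O(\operatorname{tr}\hat\Sigma/\|\hat\Sigma\|_2)$, and then $\zeta^2\asymp n/D$, where $D=\operatorname{tr}\hat\Sigma/\|\Lambda\|_2$ is the *effective dimension*. This allows an isotropic bulk with $n=O(d)$, or bulk eigenvalues $i^{-\alpha}$ with $\alpha<1$ and $n=O(d^{1-\alpha})$. For an isotropic bulk and $n\asymp d$, our $\nu$ is that of [1].

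**Assumption 2 (Network and training).** The network is $f(x)=\operatorname{av}_j a_j\sigma(w_j^Tx)$, with $m=\Omega(n)$ and $m\le n^{O(1)}$. The $a_j$ are fixed independent uniform signs. The rows of $W$ are initialized independently as $w_j(0)\sim N(0,I_d/\operatorname{tr}\hat\Sigma)$ and follow
$$\dot w_j=-m\nabla_{w_j}L(W),\qquad L(W)=\frac1{2n}\sum_{i=1}^n\big(f(x_i)-y_i\big)^2 .$$

This is plain gradient flow in the mean-field scaling. There is no normalization, and the output is not scaled down to decouple the neurons.

**Assumption 3 (Labels).** The law of $(y,z)$ does not depend on $n$. The label has all moments, $\mathbb Ey=0$ and $\mathbb Ey^2>0$. One of the following holds.

1. **Bulk labels:** $y$ is a function of $\Pi\eta$ and independent noise, where $\Pi$ is an orthogonal projection of bounded rank.
2. **Spike labels of order $k\ge2$:** $y$ is a function of $z$ and independent noise, $\mathbb E[z\mid y]=0$, and $y$ is orthogonal to all polynomials in $z$ of degree at most $k$.

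Bulk labels include random labels ($\Pi=0$). Spike labels have information exponent greater than $k$ and generative exponent at least two. Examples of order $3$ are $\mathrm{He}_{2\ell}(z_1)$ for $\ell\ge2$ and the parity $\operatorname{sign}(z_1\cdots z_p)$ for $p\ge4$.

**Assumption 4 (Activation).** All derivatives of $\sigma$ of order at least one are bounded. Let $\mu_\ell=\mathbb E\sigma^{(\ell)}(\xi)$ and $\chi=|\mathbb E[yx_B]|^2/\mathbb Ey^2$. The number
$$A=-\mathbb E[\sigma'(\xi)\sigma'''(\xi)]-\chi\mu_1\mu_3$$
is positive and does not depend on $n$.

The quantity $\chi$ measures the signal in the residue spike. It is zero for random labels and for spike labels. Positivity of $A$ holds for Softplus, GELU, Tanh and Sigmoid (Appendix B).

## 3 Memorization Moves the Data Spike by a Power Law

Let $b_j=\Lambda^{1/2}Q^Tw_j$, so that $w_j^Tx=w_j^Tx_B+b_j^Tz$. Define
$$\textbf{Memory: } B=\mathbb E[\sigma''(\xi)^2],\qquad \textbf{Exponent: } \theta=\frac BA-1>-1,$$
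$$\textbf{Forcing: } \gamma_j=\frac{a_j}{n}\sum_{i=1}^n y_iz_i\big(\sigma'(w_j(0)^Tx_{B,i})-\mu_1\big).$$
Up to sign and scale, the forcing is the leading part of the data spike $S_2$ of [1] at initialization. Also let $M=\mathbb E[y^2zz^T]$, which is positive definite.

The following heuristic explains these quantities. Take $\chi=0$. Fitting sample $i$ through the bulk shifts its preactivation by about $a_jy_i\int_0^t\sigma'(w_j(s)^Tx_i)\,ds$. Inserting this shift in the gradient along the spikes and linearizing in $b_j$ gives
$$\mathcal Db_j=\gamma_j,\qquad\text{where}\qquad \mathcal Db:=\Lambda^{-1}\dot b+At\,Mb-BM\int_0^tb(s)\,ds. \tag{1}$$
After time $1/\zeta$ the damping term and the memory term nearly cancel. Their balance $At\,b=B\int_0^tb$ is solved by $b\propto t^\theta$.

### 3.1 The Growth Law

Let $\Omega=(A\Lambda^{1/2}M\Lambda^{1/2})^{1/2}$, whose eigenvalues are $\Theta(\zeta)$. Define
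$$\Phi_0(s)=\frac{\mathbb E|s+\xi|^\theta}{\mathbb E|\xi|^\theta},\qquad \Phi_1(s)=\frac{\mathbb E[\operatorname{sign}(s+\xi)|s+\xi|^\theta]}{\mathbb E|\xi|^{\theta+1}},\qquad \Psi=\Phi_0^2+\frac{\operatorname{Var}\sigma'(\xi)}{A}\,\Phi_1^2 .$$
Then $\Psi(s)=\Theta((1+s)^{2\theta})$ for $s\ge0$. With $\theta_+=\max(\theta,0)$, set
$$\tau(t)=t+\zeta^{-1},\qquad \beta(t)=\frac{\zeta}{\sqrt n}\,(1+\zeta t)^{\theta_+}.$$
Given $\epsilon>0$, we call a deterministic time $T$ **$\epsilon$-admissible** if $\tau(T)\le n^{-\epsilon}$ and $\beta(T)\le n^{-\epsilon}$. For spike labels we also require
$$\beta^{k-1}\le n^{-\epsilon}\tau^{3/2}\quad\text{on }[0,T]. \tag{2}$$
This says that the direct correlation with the target has not yet come into play.

**Theorem 3.1 (Growth law).** *Suppose Assumptions 1–4 hold and $T$ is $\epsilon$-admissible. With probability $1-o(1)$, for all $t\le T$,*
$$\operatorname{av}_j\Big|Q^Tw_j(t)-\Phi_0(t\Omega)Q^Tw_j(0)-\Phi_1(t\Omega)\Omega^{-1}\Lambda^{1/2}\gamma_j\Big|^2\le n^{-1-3\epsilon/4}(1+\zeta t)^{2\theta_+}, \tag{3}$$
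$$\Big\|\frac nm\,Q^TW_t^TW_tQ-\Psi(t\Omega)\Big\|_2\le n^{-\epsilon/3}(1+\zeta t)^{2\theta_+}. \tag{4}$$
*Throughout this interval $L(W_t)=L(W_0)-o(1)$.*

For bulk labels $M=\mathbb E[y^2]I$. If $\theta>0$ and $t\gg1/\zeta$, the weight covariance on the spikes is therefore asymptotically proportional to $t^{2\theta}\Lambda^\theta$. It is the data covariance raised to the power $\theta$. If $\theta<0$, the weights lose all but a vanishing fraction of their initial component along the spikes.

**Remark 1 (The effect needs a finite sample).** Take random labels and replace $L$ by the population loss. That loss can decrease by at most $\frac12\mathbb E_xf_0(x)^2=O_P(1/m)$, where $f_0$ is the initial network. The energy identity then gives $\operatorname{av}_j|w_j(t)-w_j(0)|^2=O_P(t/m)$. Under the population flow, $\frac nmQ^TW_t^TW_tQ$ thus remains $I+o(1)$ for $t=o(1)$.

### 3.2 A Phase Transition in the Spike Size

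The bulk contributes $1+o(1)$ to the variance of each preactivation. On average, the spikes contribute $V(t)=\operatorname{av}_j|b_j(t)|^2$, which starts at order $n^{2\nu-1}$. For $\theta>0$ define
$$\nu_c=\frac1{2(1+\theta)}=\frac A{2B},\qquad t_*=n^{(1-\nu/\nu_c)/(2\theta)},\qquad\text{so that}\qquad \beta=(\tau/t_*)^\theta .$$

**Corollary 3.2 (Critical spike size).** *Suppose Assumptions 1–4 hold with bulk labels and $\theta>0$. For every sufficiently small $\epsilon>0$, the following hold with probability $1-o(1)$.*

1. *If $\nu<\nu_c$, then $V(t)\le n^{-(1-\nu/\nu_c)}$ for all $t\le n^{-\epsilon}$.*
2. *If $\nu>\nu_c$, then $V(T)=\Theta(n^{-2\epsilon})$ at the vanishing time $T=n^{-\epsilon/\theta}t_*$. At that time, the change in the $n\times m$ matrix of training preactivations equals its rank-$p$ spike part, up to relative Frobenius error $o(1)$.*
3. *If $\nu<1/4$, then the spike part is a vanishing fraction of the velocity of this matrix at $t=0$.*

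For $\nu_c<\nu<1/4$ there is thus a transition during training. The change in the representation starts in the bulk, which contains the residue spike. It ends along the data spike, which is independent of the labels. The loss is constant to leading order throughout.

### 3.3 Impact of the Activation Function

**Proposition 3.3 (Exponents).** *The exponents are as follows. The values marked $\approx$ are numerical evaluations of the defining integrals.*

| Activation | $\theta$ | $\nu_c$ |
|---|---|---|
| Softplus | $\ge2$ ($\approx2.29$) | $\le1/6$ ($\approx0.152$) |
| $\log(1+e^{su})$, $s>0$ | $\ge2/s^2$ | $\le s^2/(2s^2+4)$ |
| GELU | $2/7$ | $7/18$ |
| Tanh, Sigmoid | in $(-1,0)$ | no amplification |

Choosing $s<1$ amounts to shrinking the initialization by a constant factor. In this way $\theta$ can be made arbitrarily large.

## 4 Effect on Learning

Let $y'$ be any fixed function of $z$ and independent noise that has all moments, and let $f_*(z)=\mathbb E[y'\mid z]$. It may be the training target or a new one.

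**Readout.** Stop the flow at time $T$ and draw independent biases $c_j\sim\mathrm{Unif}[-\log^2n,\log^2n]$. On $n$ fresh samples $(x,y')$, fit
$$\hat f(x)=\operatorname{av}_j\hat a_j\,\sigma(w_j(T)^Tx-c_j)$$
by minimizing the mean squared error plus $n^{-1/4}\operatorname{av}_j\hat a_j^2$.

**Theorem 4.1 (Learning functions of the spikes).** *Suppose Assumptions 1–4 hold, $\sigma''$ decays exponentially, and $\int\sigma''\ne0$. Fix $f_*$ and a tolerance $\varepsilon_0>0$. In each case below there is a deterministic $T=o(1)$ such that $\mathbb E_x(\hat f(x)-f_*(z))^2\le\varepsilon_0$ with probability $1-o(1)$.*

1. ***Training on the target.*** *The flow uses spike labels of order $3$, $\theta\ge1$, and $\nu\in(\nu_c,\nu_1)$. Here $\nu_1>\nu_c$ depends only on $f_*$, $\varepsilon_0$ and $\theta$.*
2. ***Training on an unrelated task.*** *The flow uses bulk labels, for instance random ones, $\theta>0$, and $\nu\in(\nu_c,1/2)$.*

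For a given input distribution $n\asymp D^{1/(1-2\nu)}$. The upper limit $\nu_1$ can therefore always be met by using fewer samples.

**Corollary 4.2 (Sample complexity).** *Let $x\sim N(0,I_d+d^\omega QQ^T)$ and $D=d^{1-\omega}$. Let $\sigma$ be as in Theorem 4.1 with $\theta\ge1$, and suppose $\frac1{1+\theta}<\omega<1$. For any $\epsilon>0$, gradient flow followed by the readout learns every target given by spike labels of order $3$, to any fixed tolerance, from*
$$n\le D^{1+1/\theta+\epsilon},\qquad n=o(d)$$
*samples. If the flow is run on random labels, the same holds for every $f_*$. For $\sigma(u)=\log(1+e^{su})$ with a small constant $s=s(\omega,\epsilon)$, every $\omega\in(0,1)$ is covered and $n\le D^{1+\epsilon}$.*

For information exponent $k^*\ge4$, the guarantee in [4] needs $n\asymp d$ and $\omega>1-1/k^*\ge3/4$. With the standard Softplus, Corollary 4.2 needs only $\omega>1/3$ and $D^{3/2+\epsilon}$ samples, whatever the value of $k^*$. It also allows several spikes. Explicit PCA would find the spikes too. The point here is that supervised training finds them unaided.

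## 5 Conclusion

In a two-layer network, the fitting of individual samples acts on the principal directions of the data before it has any visible effect on the loss. A single exponent describes this action.

> **Rule of thumb: what happens to a data spike that the labels ignore?**
>
> - $\theta<0$: it is erased from the weights.
> - $\theta>0$ and $\nu<\nu_c$: it grows like $t^\theta$, but remains negligible in the preactivations during the early phase.
> - $\theta>0$ and $\nu>\nu_c$: it dominates the change in the preactivations, and functions of it become learnable.

Our results stop an arbitrarily small power of $n$ short of time one and of saturation of the spike. They do not cover ReLU, $A\le0$, or large steps. In particular they do not describe the specific experiment in [1], which uses Tanh with large steps, weight normalization and uncentered labels. A natural next question is whether the relation $W^TW\propto\Lambda^\theta$ extends from finitely many spikes to a full power-law spectrum.

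## A Proofs

**Notation.** We write $U\prec U'$, or $U=O_\prec(U')$, if for all $\iota,c>0$ and large $n$ we have $|U|\le n^\iota U'$ with probability at least $1-n^{-c}$. Such bounds are meant simultaneously over all indices and times. Once the probabilistic inputs hold with a given $\iota$, the continuity arguments below are deterministic and lose only a factor $n^{C\iota}$.

On $\mathbb R^n$, products are entrywise, $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The matrices $X_B$ and $Z$ have rows $x_{B,i}$ and $z_i$. Put
$$K=X_BX_B^T/n,\qquad g_j=X_Bw_j,\qquad \xi_j=g_j(0),\qquad \bar b(t)=\max_j\sup_{s\le t}|b_j(s)|.$$
Bold letters denote the collection over all neurons. Standard Gaussian and moment bounds give
$$\|K\|_2,\ |z_i|,\ |y_i|,\ |\xi_{ij}|\prec1,\qquad K_{il}-\mathbf 1_{i=l}\prec n^{-1/2},\qquad b_j(0)\prec\beta(0).$$
An average of $n$ independent centered variables with bounded moments is $\prec n^{-1/2}$. Bounds of this kind extend by a net to finitely many bounded parameters whenever the Lipschitz constants are polynomial in $n$.

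We often use $\tau\beta\ge n^{-1/2}$. Bulk labels are orthogonal to all polynomials in $z$, so for them we fix $k\ge2$ large enough that (2) holds. All times lie in $[0,T]$.

For any configuration $(\mathbf g,\mathbf b)$ let $h_j=g_j+Zb_j$, $f(\mathbf g,\mathbf b)=\operatorname{av}_ja_j\sigma(h_j)$ and $\rho=y-f$. The flow is
$$\dot g_j=a_jK\big(\rho\,\sigma'(h_j)\big),\qquad \Lambda^{-1}\dot b_j=F_j(\mathbf g,\mathbf b):=\frac{a_j}nZ^T\big(\rho\,\sigma'(h_j)\big). \tag{5}$$
The loss decreases, so $\|\rho\|\prec1$. Hence
$$\|g_j(t)-\xi_j\|+|(I-QQ^T)(w_j(t)-w_j(0))|\prec t. \tag{6}$$

We first eliminate the bulk (A.1) and prove a sharp stability estimate for $\mathcal D$ (A.2). We then build independent reference neurons whose joint output is negligible (A.3), and show that the true neurons follow them (A.4).

### A.1 Eliminating the Bulk

Let $\mathbf g^0$ and $\rho^0$ denote the *spike-free flow*. It is trained on $(X_B,y)$ from the same initialization, and it also satisfies (6).

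**Lemma A.1 (Spike-free flow).** *We have $\|\rho^0(t)\|_\infty\prec1$ and $\|g_j(t)-g_j^0(t)\|\prec t\,\bar b(t)$.*

*Proof.* Let $v_j$ be the spike-free weights. Let $v_j^{(i)}$ be the weights obtained when the $i$th term is dropped from the loss. Both have speed $\prec1$.

Consider times up to which $\|\rho^0\|_\infty\le\|\rho^0(0)\|_\infty+1$. Split the difference of the two vector fields so that the change in $\sigma'$ multiplies $\rho^0$. The dropped term has norm at most $C|\rho_i^0||x_{B,i}|/n\prec n^{-1/2}$. Thus $\Delta=\max_j|v_j-v_j^{(i)}|$ grows at rate $O_\prec(\Delta+n^{-1/2})$. Since $t\le n^{-\epsilon}$, Grönwall's inequality gives $\Delta\prec tn^{-1/2}$, and so $x_{B,i}^T(v_j-v_j^{(i)})\prec t$.

The path $v_j^{(i)}$ is independent of $x_{B,i}$. Conditionally on it, $x_{B,i}^T\dot v_j^{(i)}$ is Gaussian with variance $\prec1$. Minkowski's inequality gives $\int_0^T|x_{B,i}^T\dot v_j^{(i)}|\,dt\prec T$.

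Every preactivation, and so every entry of $\rho^0$, has therefore moved by $O_\prec(T)=o(1)$. By continuity the bound on $\rho^0$ holds on $[0,T]$.

For the second claim, write
$$\dot g_j-\dot g_j^0=a_jK\big[(\rho-\rho^0)\sigma'(h_j)+\rho^0\big(\sigma'(h_j)-\sigma'(g_j^0)\big)\big].$$
This has norm $O_\prec(\max_l\|g_l-g_l^0\|+\bar b)$. Apply Grönwall's inequality again. ∎

**Lemma A.2 (Bilinear averages).** *Let $\phi,\psi$ be functions of $(x,y)$ whose moments are bounded uniformly in $n$. Identify them with their vectors of sample values. Then*
$$\langle\phi,K\psi\rangle=\mathbb E[\phi\psi]+\mathbb E[\phi x_B]^T\mathbb E[\psi x_B]+O_\prec(n^{-1/2}).$$

*Proof.* The diagonal of $K$ gives the first term. For the rest, write $\phi_ix_{B,i}=\mathbb E[\phi x_B]+U_i$ and $\psi_ix_{B,i}=\mathbb E[\psi x_B]+U_i'$. Both means have bounded norm. Hölder's inequality gives $\|u^TU_i\|_{L^r}\le C_r|\hat\Sigma^{1/2}u|$, and likewise for $U_i'$. The terms linear in $U$ or $U'$ are therefore $\prec n^{-1/2}$.

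The sum $\sum_{i\ne l}U_i^TU_l'$ is four times the average, over all subsets $I\subset[n]$, of $(\sum_{i\in I}U_i)^T(\sum_{l\notin I}U_l')$. Apply the Marcinkiewicz–Zygmund inequality to the first factor conditionally on the second. Then apply it to each coordinate of the second factor in an eigenbasis of $\hat\Sigma$. The $L^r$ norm is at most $C_rn\|\hat\Sigma\|_F\le C_r'n^{3/2}$. Dividing by $n^2$ finishes the proof. ∎

Define the kernel
$$\mathcal K(b,b')=\mathbb E\big[y^2z\,\sigma''(\xi+z^Tb)\,\sigma'(\xi+z^Tb')\big]+|\mathbb E[yx_B]|^2\;\mathbb E\big[z\,\sigma''(\xi+z^Tb)\big]\,\mathbb E\big[\sigma'(\xi+z^Tb')\big],$$
where $\xi$ is independent of $(y,z)$. In both label models $\mathbb E[y^2z]=0$, and either $\chi=0$ or $M=\mathbb E[y^2]I$. Hence
$$\mathcal K(b,b')=-AMb+BMb'+\mathcal K_2(b,b').$$
The remainder $\mathcal K_2$ and its gradient vanish at the origin. Its derivatives are bounded on the unit ball.

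Let $\kappa$ range over multi-indices with $1\le|\kappa|\le k$. Let $\hat y$ be the orthogonal projection of $y\in\mathbb R^n$ onto the vectors $(z_i^\kappa)_{i\le n}$, and put $\tilde y=y-\hat y$. The normalized Gram matrix of these vectors has a positive definite limit, and $\mathbb E[yz^\kappa]=0$. So the coefficients and the entries of $\hat y$ are $\prec n^{-1/2}$. Define
$$Y_j^\kappa=\frac1{\sqrt n}\sum_i\tilde y_iz_i^\kappa\sigma^{(|\kappa|)}(\xi_{ij}),\qquad \pi(Y,b)=\frac1{\sqrt n}\nabla_b\sum_\kappa\frac{Y^\kappa b^\kappa}{\kappa!},\qquad R(t)=f(\boldsymbol\xi,\mathbf b(t))-\hat y .$$

**Lemma A.3 (Reduced equation).** *As long as $\bar b\le1$,*
$$\mathcal Db_j=\pi(a_jY_j,b_j)+\int_0^t\mathcal K_2\big(b_j(t),b_j(s)\big)\,ds-\frac{a_j}nZ^T\big(R\,\sigma'(\xi_j+Zb_j)\big)+e_j, \tag{7}$$
*where*
$$|e_j|\prec t^2\bar b+tn^{-1/2}+\bar b^{\,k}+t\|R(t)\|+\int_0^t\|R(s)\|\,ds .$$

*Proof.* Differentiate $F_j(\mathbf g(s),\mathbf b(t))$ in $s$. By (5),
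$$\Lambda^{-1}\dot b_j(t)=F_j(\boldsymbol\xi,\mathbf b(t))+\int_0^tP_j\big(\mathbf g(s);\mathbf b(t),\mathbf b(s)\big)\,ds,$$
$$P_j(\mathbf g;\mathbf b,\mathbf b')=\frac1nZ^T\Big[\rho\,\sigma''(h_j)\,K\big(\rho'\sigma'(h_j')\big)-a_j\sigma'(h_j)\operatorname{av}_l\sigma'(h_l)\,K\big(\rho'\sigma'(h_l')\big)\Big].$$
Here $\rho'$ and $h_l'$ are evaluated at $(\mathbf g,\mathbf b')$.

At $(\boldsymbol\xi,\mathbf b(t))$ we have $\rho=\tilde y-R$. Taylor expansion of the $\tilde y$ part shows that $F_j(\boldsymbol\xi,\mathbf b(t))$ equals the first and third terms of (7), up to $O_\prec(\bar b^k)$. It remains to compare $P_j$ with $\mathcal K$.

**Step 1: Lipschitz bounds.** Let $\tilde{\mathbf g}$ be $\boldsymbol\xi$ or $\mathbf g^0(s)$. Suppose $\max_l\|g_l-\tilde g_l\|\le\Delta\le1$ and $|b_l|,|b_l'|\le\bar b$.

Each coordinate of $P_j$ is a sum of averages of terms $\langle\phi,K\psi\rangle$. Each of $\phi,\psi$ is a product of at most one residue and of factors with sup norm $\prec1$. When $\mathbf g$ is replaced by $\tilde{\mathbf g}$, every factor changes by $O_\prec(\Delta)$ in $\|\cdot\|$. At $\tilde{\mathbf g}$ the residue also has sup norm $\prec1$, by Lemma A.1. Changing the residue first, we find that $P_j$ changes by $O_\prec(\Delta)$.

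The derivative $\frac d{du}P_j(\mathbf g;u\mathbf b,u\mathbf b')$ has the same form. In it, one factor is replaced by an expression such as $\sigma^{(\ell+1)}(h_l)Zb_l$ or $\operatorname{av}_la_l\sigma'(h_l)Zb_l$. These have sup norm $\prec\bar b$ and change by $O_\prec(\bar b\Delta)$. So the derivative changes by $O_\prec(\bar b\Delta)$.

**Step 2: Freezing the bulk.** Apply the first bound to the pair $\mathbf g(s),\mathbf g^0(s)$, with $\Delta\prec t\bar b$. Apply the second to $\mathbf g^0(s),\boldsymbol\xi$, with $\Delta\prec t$, and integrate over $u\in[0,1]$. This gives
$$P_j(\mathbf g(s);\mathbf b,\mathbf b')=P_j(\boldsymbol\xi;\mathbf b,\mathbf b')+P_j(\mathbf g^0(s);0,0)-P_j(\boldsymbol\xi;0,0)+O_\prec(t\bar b).$$
The two terms evaluated at $(0,0)$ have the form $Z^Tv/n$, where $\|v\|\prec1$ and $v$ is a function of $(X_B,y,a,W_0)$. Given these variables, the $z_i$ are independent and centered. By the conditional Marcinkiewicz–Zygmund inequality and a net in $s$, both terms are $\prec n^{-1/2}$.

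In $P_j(\boldsymbol\xi;\mathbf b(t),\mathbf b(s))$ we may then replace $\rho$ and $\rho'$ by $y$. This costs $O_\prec(\|R(t)\|+\|R(s)\|+n^{-1/2})$.

**Step 3: Averaging.** Condition on $W_0$ and apply Lemma A.2, uniformly over $b_j,b_l,b_j',b_l'$ in the unit ball. The term $l=j$ in $\operatorname{av}_l$ contributes only $O_\prec(1/m)$.

For $l\ne j$, the vectors $\hat\Sigma^{1/2}w_j(0)$ and $\hat\Sigma^{1/2}w_l(0)$ are independent with law $N(0,\hat\Sigma/n)$. They lie within $O_\prec(n^{-1/2})$ of an orthonormal pair $o_j,o_l$ that is orthogonal to the ranges of $\Pi$ and $\hat\Sigma\Pi$. We compute the expectations with this pair, at the same cost. The two bulk preactivations are then independent standard normals, independent of $(y,z,\Pi\eta)$.

For $\psi=y\,\sigma'(o^T\eta+z^Tb')$ with $o\in\{o_j,o_l\}$, Stein's lemma gives
$$\mathbb E[\psi\eta]=\mathbb E[\psi\,\Pi\eta]+o\,\mathbb E[y\,\sigma''(\xi+z^Tb')].$$
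Here we take $\Pi=0$ for spike labels. The last expectation is $O(\bar b^k)$, by Taylor expansion and Assumption 3. For the other factor $\phi$, the vector $\mathbb E[\phi\eta]$ differs from $\mathbb E[\phi\,\Pi\eta]$ by a combination of $o_j$ and $o_l$. Therefore
$$\mathbb E[\phi x_B]^T\mathbb E[\psi x_B]=\mathbb E[\phi\,\Pi\eta]^T\hat\Sigma\,\mathbb E[\psi\,\Pi\eta]+O(\bar b^k).$$

In the first term of $P_j$ we have $\phi=yz\,\sigma''(o_j^T\eta+z^Tb_j)$, and Lemma A.2 yields $\mathcal K(b_j,b_j')$.

In the second term $\phi$ contains no label, so $\mathbb E[\phi\,\Pi\eta]=0$. Moreover $\mathbb E[\phi\psi]$ is the expectation of $yz$ times a smooth function of $(z^Tb_j,z^Tb_l,z^Tb_l')$. Its Taylor polynomial of degree $k-1$ contributes zero, so this term is $O(\bar b^k)$.

Integrating over $s$ proves (7). ∎

### A.2 A Sharp Stability Estimate

Given nonnegative, nonincreasing, smooth weights $\varpi_l(t)$, write $(\delta,\delta')_t=\sum_l\varpi_l(t)\,\delta_l^T\delta_l'$ and $|\delta|_t^2=(\delta,\delta)_t$. Matrices and $\mathcal D$ act on each component $\delta_l\in\mathbb R^p$.

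**Lemma A.4 (Stability).** *Let $U>0$ be independent of time. The following hold on any interval $[0,T']\subset[0,T]$.*

1. *Suppose $|\delta(0)|_0^2\le U\beta(0)^2$ and $(\delta,\mathcal D\delta)_t+r(t)\le U\tau\beta^2$, with $r\ge0$. Then*
$$|\delta(t)|_t^2\le CU\beta^2\log n,\qquad \int_0^tr\le CU\tau^2\beta^2\log n .$$
2. *Suppose a path in $\mathbb R^p$ satisfies $|\delta(0)|\le U\beta(0)$ and $|\mathcal D\delta|\le U\tau\beta+n^{-\epsilon/4}\tau\sup_{s\le t}|\delta(s)|$. Then $|\delta|\le CU\beta\log n$.*

*Proof.* Let $\Delta=\int_0^t\delta$, $\mathcal E_0=(\delta,\Lambda^{-1}\delta)_t$ and $\mathcal E=\mathcal E_0+B(\Delta,M\Delta)_t$. The weights do not increase, so
$$\tfrac12\dot{\mathcal E}+r\le-At\,(\delta,M\delta)_t+2B(\delta,M\Delta)_t+U\tau\beta^2 .$$
Completing the square, the first two terms on the right are at most
$$\frac{B^2}{At}(\Delta,M\Delta)_t\le\frac{1+\theta}t\,\mathcal E .$$
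They are also at most $C\zeta\mathcal E$. For $s\le t$ we have
$$\exp\int_s^t\min\Big(C\zeta,\frac{1+\theta_+}{u}\Big)du\le C'\,\frac{\tau(t)\beta(t)}{\tau(s)\beta(s)} .$$
Since $\mathcal E(0)\le CU\tau(0)^2\beta(0)^2$, Grönwall's inequality gives
$$\mathcal E(t)+2\int_0^tr\le CU\tau^2\beta^2\Big(1+\int_0^t\frac{ds}{\tau(s)}\Big)\le C'U\tau^2\beta^2\log n .$$
This proves the bound on $r$. It also proves the bound on $\delta$ for $t\le1/\zeta$, because $|\delta|_t^2\asymp\zeta^2\mathcal E_0$.

For $t\ge1/\zeta$ we have $t\ge\tau/2$, so
$$\tfrac12\dot{\mathcal E}_0\le-c\tau|\delta|_t^2+C|\delta|_t|\Delta|_t+U\tau\beta^2 .$$
By the bound on $\mathcal E$, the right side is negative once $\zeta^2\mathcal E_0$ exceeds a large multiple of $U\beta^2\log n$. This barrier is nondecreasing, so it is never crossed. Part 1 follows.

For part 2, let $H=\sup|\delta|/\beta$. Part 1 gives $H^2\le C(U^2+UH+n^{-\epsilon/4}H^2)\log n$, and hence $H\le C'U\log n$. ∎

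### A.3 Independent Reference Neurons

Let $\mathcal B_t(b_0,Y)$ denote the solution of
$$\mathcal Db=\pi(Y,b)+\int_0^t\mathcal K_2(b(t),b(s))\,ds,\qquad b(0)=b_0. \tag{8}$$
Put $b_j^*(t)=\mathcal B_t(b_j(0),a_jY_j)$. Given the data, these paths are i.i.d. Let $b_j^{\rm lin}$ solve (1) with initial value $b_j(0)$.

**Lemma A.5 (Reference paths).** *We have $\mathbb E[Y_j\mid\text{data}]\prec n^{-1/2}$ and $Y_j\prec1$. For $Y\prec1$ and $b_0\prec\beta(0)$, the solution of (8) exists on $[0,T]$. It and its first two derivatives in $Y$ are $\prec\beta$. Moreover $|b_j^*-b_j^{\rm lin}|\prec\beta^2$.*

*Proof.* **The vectors $Y_j$.** Since $\tilde y$ is orthogonal to $(z_i^\kappa)_i$,
$$\mathbb E[Y_j^\kappa\mid\text{data}]=\frac1{\sqrt n}\sum_i\tilde y_iz_i^\kappa\vartheta_i,\qquad \vartheta_i=\mathbb E_\xi\,\sigma^{(|\kappa|)}\big(\sqrt{K_{ii}}\,\xi\big)-\mu_{|\kappa|}\prec n^{-1/2}.$$
The contribution of $\hat y$ is $\prec n^{-1/2}$. So is the fluctuation of the contribution of $y$.

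The mean $\mathbb E[y_iz_i^\kappa\vartheta_i]$ is zero for spike labels. For bulk labels it is $O(1/n)$. Indeed, replacing $\eta_i$ by $(I-\Pi)\eta_i$ changes $K_{ii}$, and hence $\vartheta_i$, by $O(1/n)$ in $L^2$, and makes $\vartheta_i$ independent of $(y_i,z_i)$. This proves the first claim.

View $Y_j$ as a function of the standard Gaussian vector $\sqrt n\,w_j(0)$. Then
$$\nabla Y_j^\kappa=n^{-1}X_B^Tv,\qquad \nabla^2Y_j^\kappa=n^{-3/2}X_B^T\operatorname{Diag}(v')X_B,$$
where the entries of $v$ and $v'$ are $\prec1$ uniformly in $w_j(0)$. Hence
$$|\nabla Y_j^\kappa|\prec1,\qquad \|\nabla^2Y_j^\kappa\|_2\prec n^{-1/2}. \tag{9}$$
Gaussian concentration gives $Y_j\prec1$.

**The solution map.** For $|b|\le1$, the function $\pi$ and its derivatives are $\prec n^{-1/2}\le\tau\beta$. While $|b|\le n^{-\epsilon/2}$, Lemma A.4(2) applies to (8) and gives $|b|\prec\beta\le n^{-\epsilon}$. The solution therefore extends to $[0,T]$.

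Differentiate (8) in $Y$ once, and then twice. Each time we obtain a linear equation for the highest derivative $\delta$, with
$$|\mathcal D\delta|\prec\tau\beta+\tau\beta\sup_{s\le t}|\delta(s)|,\qquad \delta(0)=0 .$$
Lemma A.4(2) gives $|\delta|\prec\beta$.

**Linearization.** We have $Z^T\tilde y=0$ and $\frac1n\sum_iz_i^\kappa z_i(\sigma'(\xi_{ij})-\mu_1)\prec n^{-1/2}$. Therefore $\pi(a_jY_j,0)=\gamma_j+O_\prec(1/n)$. It follows that
$$|\mathcal D(b_j^*-b_j^{\rm lin})|\prec n^{-1}+n^{-1/2}\beta+\tau\beta^2\prec\tau\beta^2 .$$
Apply Lemma A.4(2) on $[0,t]$ with $U=O_\prec(\beta(t))$. ∎

The next lemma says that the positive and negative reference neurons cancel in the output, even after they have grown.

We use the following normal approximation. Let $\mathsf F$ be a smooth function of a standard Gaussian vector, with values in $\mathbb R^\ell$. Suppose its coordinates have gradients bounded by $L_1$ and Hessians bounded by $L_2$ in operator norm. If $\mathsf G$ is Gaussian with the same mean and covariance as $\mathsf F$, then for $\varphi\in C^2$,
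$$|\mathbb E\varphi(\mathsf F)-\mathbb E\varphi(\mathsf G)|\le C_\ell L_1L_2\|\nabla^2\varphi\|_\infty . \tag{10}$$
This follows from [19, Theorem 6.1.2], which bounds the left side through the standard deviations of the entries of the Stein kernel. By Mehler's formula these entries are $2L_1L_2$-Lipschitz, so the Gaussian Poincaré inequality applies, as in [18].

**Lemma A.6 (Cancellation).** *We have $\|f(\boldsymbol\xi,\mathbf b^*(t))\|\prec n^{-1/2}$.*

*Proof.* Multiply $\mathcal B_t$ by the indicator of $|b_0|\le n^\iota\beta(0)$ and by a smooth cutoff in $Y$ at radius $n^\iota$. Outside an event of negligible probability, this changes none of the $b_j^*$.

Given the data, the $i$th entry of $f$ is an average of $m$ i.i.d. terms. It therefore lies within $O_\prec(m^{-1/2})$ of its conditional mean. Since $b_1(0)$ is independent of $\xi_1$, this mean is
$$\tfrac12\,\mathbb E\big[\varphi_i(\xi_{i1},Y_1)-\varphi_i(\xi_{i1},-Y_1)\mid\text{data}\big],\qquad \varphi_i(u,Y)=\mathbb E_{b_0}\,\sigma\big(u+z_i^T\mathcal B_t(b_0,Y)\big).$$
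By Lemma A.5 the first two derivatives of $\varphi_i$ are $\prec1$. By (9) and (10), we may replace $(\xi_{i1},\pm Y_1)$ by Gaussian vectors at a cost of $O_\prec(n^{-1/2})$.

The means of these two Gaussians differ by $O_\prec(n^{-1/2})$. Their covariances differ only in the sign of $\operatorname{Cov}(\xi_{i1},Y_1^\kappa)$. By Stein's lemma this covariance equals $n^{-1/2}(Kv)_i$, where $v$ does not depend on $i$ and $\|v\|\prec1$. Gaussian interpolation now shows that the vector of conditional means has norm $\prec n^{-1/2}$. A net in $t$ completes the proof. ∎

### A.4 Proof of Theorem 3.1

**Step 1: The true neurons follow the reference.** Let $\delta_l=b_l-b_l^*$, $H=n^{\epsilon/(10k)}$ and $\Gamma(t)=H/\tau(t)$. For each $j$ we use the norm
$$|\delta|_t^2=|\delta_j|^2+\Gamma(t)\operatorname{av}_l|\delta_l|^2 ,$$
whose weights are nonincreasing. Let $[0,T']\subset[0,T]$ be the largest interval on which, for every $j$,
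$$|\delta(t)|_t\le H\beta,\qquad \int_0^t\Gamma\|R\|^2\le H^2\tau^2\beta^2. \tag{11}$$
On this interval $\bar b\prec H\beta$, so $\bar b\le1$ and Lemma A.3 applies. Subtracting (8) from (7) gives
$$\mathcal D\delta_l=-\frac{a_l}nZ^T\big(R\,\sigma'(\xi_l+Zb_l)\big)+e_l+e_l',$$
where $e_l'$ collects the differences of the $\pi$ and $\mathcal K_2$ terms. We pair each part with $\delta$.

*The errors.* We have
$$|e_l'|\prec n^{-1/2}|\delta_l|+H\beta\Big(t|\delta_l|+\int_0^t|\delta_l|\Big).$$
Since $|\delta(s)|_t\le|\delta(s)|_s$, this gives $|e'|_t\prec H^2\tau\beta^2$. By Cauchy–Schwarz and (11), $\int_0^t\|R\|\le H\tau^2\beta$. Lemma A.3 and (2) then give
$$|e_l|\prec H^kn^{-\epsilon/2}\tau^{3/2}\beta+\tau\|R\| .$$
Hence $|e+e'|_t\prec H^{k+1}n^{-\epsilon/2}\tau\beta+\tau\sqrt\Gamma\,\|R\|$. Since $H^{k+2}\le n^{\epsilon/2}$ and $H^2\tau\le1$,
$$(\delta,e+e')_t\le\tfrac18\Gamma\|R\|^2+O_\prec(\tau\beta^2).$$

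*The interaction, averaged over neurons.* This part equals $-\Gamma\langle R,v\rangle$, where $v=\operatorname{av}_la_l\sigma'(\xi_l+Zb_l)Z\delta_l$. Taylor's theorem gives
$$v=f(\boldsymbol\xi,\mathbf b)-f(\boldsymbol\xi,\mathbf b^*)+O_\prec\big(\operatorname{av}_l|\delta_l|^2\big).$$
By (11), $\operatorname{av}_l|\delta_l|^2\le H\tau\beta^2\le\tau\beta$. Lemma A.6 and the bound on $\hat y$ now give $\|v-R\|\prec\tau\beta$. So this part is at most
$$-\tfrac34\Gamma\|R\|^2+O_\prec(H\tau\beta^2).$$

*The interaction on neuron $j$.* This part is $O_\prec(H\beta\|R\|)$, which is at most $\frac18\Gamma\|R\|^2+O_\prec(H\tau\beta^2)$.

Adding the three parts,
$$(\delta,\mathcal D\delta)_t+\tfrac12\Gamma\|R\|^2\le O_\prec(H)\,\tau\beta^2 .$$
Lemma A.4(1) gives $|\delta|_t^2\prec H\beta^2$ and $\int_0^t\Gamma\|R\|^2\prec H\tau^2\beta^2$. Both bounds strictly improve (11), so $T'=T$. In particular $\bar b(T)\le1$ and $\operatorname{av}_l|\delta_l|^2\prec\tau\beta^2$. Together with Lemma A.5,
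$$\operatorname{av}_j|b_j-b_j^{\rm lin}|^2\prec(\tau+\beta^2)\,\beta^2. \tag{12}$$

**Step 2: Solving the linear equation.** Let $u=\Lambda^{-1/2}b_j^{\rm lin}$. Differentiating (1) gives
$$\ddot u=\Omega^2(\theta u-t\dot u),\qquad u(0)=Q^Tw_j(0),\qquad \dot u(0)=\Lambda^{1/2}\gamma_j .$$
In an eigenbasis of $\Omega$, and after rescaling time, this is Hermite's equation $\Phi''+s\Phi'=\theta\Phi$.

The functions $|s|^\theta$ and $\operatorname{sign}(s)|s|^\theta$ are locally integrable and satisfy $sh'=\theta h$ as distributions. Convolving with the Gaussian density shows that $\Phi_0$ and $\Phi_1$ solve Hermite's equation. Their initial data $(\Phi(0),\Phi'(0))$ are $(1,0)$ and $(0,1)$. So (12) implies (3).

**Step 3: Second moments.** Given the data, the pairs $(\sqrt n\,Q^Tw_j(0),\sqrt n\,\gamma_j)$ are i.i.d. with moments $\prec1$. The first component is standard Gaussian and independent of the second. The second has conditional second moment
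$$\frac1n\sum_{i,l}y_iy_l\,z_iz_l^T\,C_{il},\qquad C_{il}=\mathbb E\big[(\sigma'(\xi_{i1})-\mu_1)(\sigma'(\xi_{l1})-\mu_1)\mid X_B\big].$$
The bounds on $K$ give $C_{il}=\mathbf 1_{i=l}\operatorname{Var}\sigma'(\xi)+O_\prec(n^{-1/2})$. The diagonal terms therefore sum to $\operatorname{Var}\sigma'(\xi)\,M+O_\prec(n^{-1/2})$.

The off-diagonal terms are centered, and they are uncorrelated over unordered pairs, because $\mathbb E[z_i\mid X_B,y]=0$. By Chebyshev's inequality their sum is at most $n^{-1/4}$ with probability $1-o(1)$.

Finally, $\Omega^{-1}\Lambda^{1/2}M\Lambda^{1/2}\Omega^{-1}=I/A$, and admissibility forces $\epsilon<1/2$. Averaging over $j$ and using (3) with Cauchy–Schwarz yields (4).

**Step 4: The loss.** By (6), Lemma A.6 and Step 1, $\|f(\mathbf g,\mathbf b)\|\prec n^{-1/2}+t+\beta$. So $L(W_t)=\frac12\|y\|^2+o(1)$ on $[0,T]$. ∎

### A.5 Proof of Corollary 3.2

By (4), $V(t)=\Theta(\beta^2)=\Theta(n^{\nu/\nu_c-1}\tau^{2\theta})$ up to any admissible time. For small $\epsilon$, the times in parts 1 and 2 are $\epsilon/2$-admissible. This gives both claims about $V$.

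In part 2, the spike part of the change has Frobenius norm $\Theta(n^{-\epsilon}\sqrt{nm})$, because $V(0)=o(V(T))$. By (6) the bulk part has norm $O_\prec(t_*\sqrt{nm})$, which is negligible in comparison when $\epsilon$ is small.

For part 3, evaluate (7) at $t=0$ and use Lemma A.6. This gives $|\dot b_j(0)|\prec\zeta^2n^{-1/2}$, which vanishes for $\nu<1/4$. On the other hand, $\dot g_j(0)=a_jK\psi+o(1)$ in $\|\cdot\|$, where $\psi=y\,\sigma'(\xi_j)$. Lemma A.2 gives $\langle\psi,K\psi\rangle\ge c$. Since $\|\psi\|\le C$, we get $\|\dot g_j(0)\|\ge c'$. ∎

### A.6 Proofs for Section 4

**Lemma A.7 (Readout).** *Let $\sigma$ be as in Theorem 4.1 with $\theta>0$, and fix a degree $J$. Suppose $T$ is $\epsilon$-admissible, $\tau(T)\le n^{-\epsilon}\beta(T)$ and $\beta(T)^J\ge n^{-1/16}$. Then for every fixed polynomial $f_J$ of degree at most $J$,*
$$\mathbb E_x(\hat f-f_*)^2\le\mathbb E(f_J-f_*)^2+o_P(1).$$

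*Proof.* All quantities are evaluated at time $T$. Steps 1–3 approximate a homogeneous polynomial $P(z)$ of degree $r\le J$ by a readout with coefficients $\prec n^{1/16}$.

**Step 1: Spanning.** Choose finitely many points $u_1,u_2,\ldots\in\mathbb R^p$ whose powers $(u_i^Tz)^r$ form a basis of the homogeneous polynomials of degree $r$. This remains a basis, with bounded coefficients for $P$, when the points move within small disjoint balls.

Given the data, $b_j^{\rm lin}/\beta$ is a Gaussian vector with covariance $\Theta(1)$ plus an independent vector with bounded second moment. By (12), each ball therefore contains $\Theta(m)$ of the vectors $b_j/\beta$, with probability $1-o(1)$.

Form $\Theta(m)$ disjoint groups with one neuron from each ball, and average the resulting expansions of $P$. We obtain
$$\operatorname{av}_j\lambda_j(b_j^Tz)^r=P(z),\qquad |\lambda_j|\le C\beta^{-r},$$
where $\lambda_j=0$ unless $|b_j|\le C\beta$.

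**Step 2: Averaging out the bulk.** Let $v_j=\hat\Sigma^{1/2}w_j$. By (6), $v_j=v_j(0)+\Delta_j$ with $|\Delta_j|\prec T$. In particular $|v_j|\to1$ uniformly in $j$. The polynomials $\mathrm H_{r,j}(u)=|v_j|^r\mathrm{He}_r(u/|v_j|)$ satisfy
$$\mathrm H_{r,j}(w_j^Tx)=\sum_{\ell=0}^r\binom r\ell(b_j^Tz)^{r-\ell}\,\mathrm H_{\ell,j}(v_j^T\eta),\qquad \mathbb E\big[\mathrm H_{\ell,j}(v_j^T\eta)\,\mathrm H_{\ell,l}(v_l^T\eta)\big]=\ell!\,(v_j^Tv_l)^\ell .$$
Consequently
$$\mathbb E_x\big(\operatorname{av}_j\lambda_j\mathrm H_{r,j}(w_j^Tx)-P(z)\big)^2\le C\sum_{\ell=1}^r\beta^{-2\ell}\operatorname{av}_j\operatorname{av}_l|v_j^Tv_l|^\ell .$$

Write $v_j^Tv_l=\Delta_j^T\Delta_l+v_j(0)^Tv_l+\Delta_j^Tv_l(0)$. The Gaussian operator norm bound gives $\|\operatorname{av}_jv_j(0)v_j(0)^T\|_2\le C/n$. So the last two terms are bounded and have mean square $O(1/n)$ over pairs $(j,l)$. The $\ell$th summand above is therefore $\prec\beta^{-2\ell}(T^{2\ell}+n^{-1/2})$. By the hypotheses on $T$, it tends to zero at a polynomial rate.

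**Step 3: Biases.** Since $\int\sigma''\ne0$, convolution with $\sigma''$ is invertible on polynomials of degree at most $r$. Write $\mathrm H_{r,j}=\sigma''*\psi_j$, where the polynomial $\psi_j$ has bounded coefficients.

Let $\ell_n=\log^2n$. Multiply $\psi_j$ by a smooth cutoff that equals one on $[-\ell_n/2,\ell_n/2]$ and is supported in $[-\ell_n,\ell_n]$. Call the result $\tilde\psi_j$. Integration by parts gives
$$\mathbb E_{c}\big[2\ell_n\tilde\psi_j''(c)\,\sigma(u-c)\big]=(\sigma''*\tilde\psi_j)(u).$$
This differs from $\mathrm H_{r,j}(u)$ by at most $Ce^{C|u|}e^{-\ell_n/C}$. At $u=w_j^Tx$, that error is smaller in $L^2$ than any power of $n$.

Take the coefficients $2\ell_n\lambda_j\tilde\psi_j''(c_j)$, which are $\prec n^{1/16}$. Sampling the independent biases adds a variance $\prec n^{1/8}/m$. Summing over the homogeneous parts of $f_J$ gives a readout that approximates $f_J$ within $o_P(1)$ in $L^2$. Its coefficients $a^\circ$ satisfy $\operatorname{av}_j(a_j^\circ)^2\prec n^{1/8}$.

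**Step 4: Ridge regression.** In the averaged norm, the feature vector has a fourth moment that is at most polylogarithmic in $n$. Apply Chebyshev's inequality to its empirical second moment matrix in Hilbert–Schmidt norm, to its empirical correlation with $y'$, and to the empirical mean of $y'^2$. With probability $1-o(1)$, the empirical and population risks of every coefficient vector $\alpha$ differ by at most $n^{-1/3}(1+\operatorname{av}_j\alpha_j^2)$.

The penalty dominates the part of this error that depends on $\alpha$. So the risk of $\hat a$ exceeds that of $a^\circ$ by at most
$$2n^{-1/3}+2n^{-1/4}\operatorname{av}_j(a_j^\circ)^2=o(1).\qquad∎$$

*Proof of Theorem 4.1.* Choose a polynomial $f_J$ with $\mathbb E(f_J-f_*)^2\le\varepsilon_0/2$. We verify the hypotheses of Lemma A.7, using $\beta=(\tau/t_*)^\theta$.

In case 2, $t_*$ is a negative power of $n$. Choose $T$ with $\beta(T)=n^{-\epsilon}$. Then $\tau(T)\le t_*$, and all the hypotheses hold for small $\epsilon$.

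In case 1, choose $T$ with $\beta(T)=\tau(T)^{7/8}$. This means
$$\tau(T)=t_*^{\theta/(\theta-7/8)}=:n^{-8\epsilon}.$$
Here $\epsilon>0$, and $\epsilon\to0$ as $\nu\downarrow\nu_c$. For $\nu$ close to $\nu_c$ we therefore have $T>0$ and $\beta(T)^J=n^{-7J\epsilon}\ge n^{-1/16}$. Also $\tau(T)=n^{-\epsilon}\beta(T)$. Finally, $\beta^2/\tau^{3/2}$ is increasing because $\theta\ge1$, and it equals $n^{-2\epsilon}$ at $T$. So (2) holds with $k=3$. ∎

*Proof of Corollary 4.2.* Take $n=\lceil D^{1/(1-2\nu)}\rceil$ with $\nu$ slightly above $\nu_c$, and note that $1/(1-2\nu_c)=1+1/\theta$. The condition on $\omega$ is equivalent to $(1-\omega)(1+1/\theta)<1$, so $n=o(d)$. After rescaling, Assumption 1 holds with $\hat\Sigma=\frac n{d-p}(I-QQ^T)$ and $\Lambda\asymp n/D\asymp n^{2\nu}$. Apply Theorem 4.1. The last claim follows from $\theta\ge2/s^2$. ∎

## B Activation Function Properties

We prove Proposition 3.3. Gaussian integration by parts gives
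$$B-A=\mathbb E[\xi\,\sigma'(\xi)\sigma''(\xi)]+\chi\mu_1\mu_3,\qquad \mu_3=\mathbb E[\xi\,\sigma''(\xi)].$$

**Softplus.** Let $\sigma(u)=\log(1+e^{su})$ and $h(u)=\frac12\tanh(su/2)$. Then $\sigma'=s(\frac12+h)$ and $\sigma'''=-2sh\sigma''$, and $\sigma''$ is even and positive. Hence $\mu_3=0$, and
$$A=2s^2\,\mathbb E[h^2\sigma'']>0,\qquad B-A=s\,\mathbb E[\xi h\sigma''].$$
The inequality $|h(u)|\le s|u|/4$ gives $s\xi h\ge4h^2$. Therefore $\theta=(B-A)/A\ge2/s^2$. For $s=1$, quadrature gives $B\approx0.04484$ and $A\approx0.01364$.

**GELU.** Let $\varphi$ be the standard normal density. Then
$$\sigma'(u)=\int_{-\infty}^u\varphi+u\varphi(u),\qquad \sigma''=(2-u^2)\varphi,\qquad \sigma'''=(u^3-4u)\varphi,$$
so $\mu_3=0$. With $c=\int\varphi^3$ we have $\int u^2\varphi^3=\int u^4\varphi^3=c/3$. Thus $B=3c$. Moreover $(u^3-4u)\varphi^2=\frac12\big((3-u^2)\varphi^2\big)'$, and integration by parts gives
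$$A=\tfrac12\int(3-u^2)(2-u^2)\varphi^3=\tfrac73c .$$
Hence $\theta=2/7$ and $\nu_c=7/18$.

**Tanh and Sigmoid.** Here $\sigma'>0$, and $u\sigma''(u)<0$ for $u\ne0$. So $\mathbb E[\xi\sigma'\sigma'']<0$ and $\mu_1\mu_3<0$. It follows that $A>B>0$, and $\theta\in(-1,0)$. ∎
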